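# The Maximum Risk of Low Rank Least Squares in High Dimensional Multivariate Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times q$ coefficient matrix of rank $r$ has $r(p+q-r)$ free parameters, fewer than $pq$. We ask how much accuracy this saving guarantees when $p$, $q$ and $r$ grow proportionally and the errors are Gaussian. We prove that a signal with $r$ equal singular values is asymptotically least favourable for rank constrained least squares, at every fitted rank $k\ge r$ and also when the rank is selected by a linear penalty. This gives the exact limit of the maximum risk in terms of elementary functions. With the correct rank, the maximum risk exceeds the parameter count by a factor below $5/2$, and this constant is sharp. For $q\le p$, the correct rank is never worse than ordinary least squares, to leading order, if and only if $\lim p/q\ge5$.

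**KEY WORDS**: hard thresholding, least favourable signal, low rank, maximum risk, multivariate linear models, random matrices.

**SHORT TITLE**: Maximum risk of low rank least squares.

# 1 Introduction

When many responses are regressed on the same covariates, a low rank coefficient matrix lets them share information. Zou, Ke and Zhang (2021) exploit this by choosing $r$ columns of the matrix and expressing the others as their linear combinations. Their motivation is a parameter count. A factorised form may need $r(p+q)$ parameters, which exceeds $pq$ when the rank is large, whereas theirs needs only $r(p+q-r)\le pq$. They therefore expect it to improve on ordinary least squares (OLS) whatever the rank.

The two counts differ to leading order only when $r$ is comparable with both $p$ and $q$. In that regime, what risk does the rank constraint actually guarantee, and which coefficient matrices are the worst?

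In fixed dimension, the parameter count is the limiting risk as the signal grows, see Anderson (1999). In high dimension, Bunea et al. (2011) and Giraud (2011) bound the risk up to constant factors, and Mukherjee et al. (2015) show that the degrees of freedom exceed the count. The closest results are two exact calculations of a maximum risk. Gavish and Donoho (2014) treat truncation and hard thresholding of singular values for bounded rank, where the limiting risk is a sum over the signal singular values. Donoho and Gavish (2014) allow proportional rank but treat soft thresholding, whose risk increases with the signal. Neither property holds for truncation at proportional rank.

For a given signal spectrum, the limiting overlaps between the signal and the sample singular vectors are known, see Troiani et al. (2022) and Pourkamali and Macris (2024). Landau et al. (2023) study signals with equal singular values as a model. What remains is a nonlinear maximisation over all spectra.

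We solve it by a rearrangement inequality: among all spectra that leave the same fraction of sample singular values above a given level, a flat spectrum has the largest risk. The key step is to represent each signal singular value by an angle in the complex plane, and to compare the first variation of the risk at the two ends of the spectrum.

Sections 2 and 3 specify the model and the estimators. Section 4 states the results and Section 5 evaluates them numerically. All proofs are in the Appendix.

# 2 The low rank multivariate linear model

We observe
$$\mathbf Y=\mathbf X\mathbf A+\mathbf E,$$
where $\mathbf X$ is $n\times p$, $\mathbf A$ is $p\times q$ with rank at most $r$, $r<q\le p$, and the errors have variance $\sigma^2$. With $\|\cdot\|$ the Frobenius norm, the risk of an estimator is
$$R(\hat{\mathbf A};\mathbf A)=\sigma^{-2}\,\mathbb E\|\mathbf X(\hat{\mathbf A}-\mathbf A)\|^2 .$$
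For a design of rank $p$, OLS has risk $pq$. For $\theta>0$, let $\mathbf A_\theta$ be any matrix of rank $r$ such that all nonzero singular values of $\mathbf X\mathbf A_\theta/\sigma$ equal $\sqrt{p\theta}$.

# 3 Estimation procedure

## 3.1 When the rank is given

Without its sparsity penalty, the criterion of Zou et al. (2021) at rank $k$ is
$$\|\mathbf Y_{\mathcal D}-\mathbf X\mathbf U\|^2+\|\mathbf Y_{\mathcal D^c}-\mathbf X\mathbf U\mathbf V^\top\|^2 .$$
It is minimised over $\mathbf U$, $\mathbf V$ and sets $\mathcal D$ of $k$ columns. Every matrix of rank at most $k$ has $k$ columns that span the others. The resulting estimator $\hat{\mathbf A}(k)$ is therefore least squares under the constraint $\operatorname{rank}\le k$.

Put $\mathbf B=(\mathbf X^\top\mathbf X)^{-1/2}\mathbf X^\top\mathbf Y/\sigma$ and $\mathbf M=(\mathbf X^\top\mathbf X)^{1/2}\mathbf A/\sigma$. Under the conditions below,
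$$\mathbf B=\mathbf M+\mathbf W=\sum_{i=1}^q\sqrt{p\lambda_i}\,\mathbf u_i\mathbf v_i^\top,\qquad\lambda_1\ge\dots\ge\lambda_q,\tag{3.1}$$
where $\mathbf W$ has independent standard normal entries and the sum is the singular value decomposition. The risk of $\hat{\mathbf A}(k)$ is the mean squared error of the first $k$ terms as an estimator of $\mathbf M$.

## 3.2 When the rank is selected

For $\tau>0$, let $\hat{\mathbf A}_\tau=\hat{\mathbf A}(\hat k)$, where $\hat k$ minimises $\|\mathbf Y-\mathbf X\hat{\mathbf A}(k)\|^2+\tau p\sigma^2k$ over $0\le k\le q$. This is the criterion of Bunea et al. (2011). It retains the terms of (3.1) with $\lambda_i>\tau$.

# 4 Asymptotic properties

We work under three conditions.

**Condition 1** *The design $\mathbf X$ is nonrandom and has rank $p$.*

**Condition 2** *The entries of $\mathbf E$ are independent $N(0,\sigma^2)$.*

**Condition 3** *As $p\to\infty$, $q/p\to\gamma\in(0,1]$ and $r/p\to\rho\in(0,\gamma)$.*

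**Remark 1** Nothing is assumed about the conditioning of $\mathbf X$ or the size of the signal. The case $q>p$ follows by transposing (3.1). The results concern the leading order $p^2$ of the risk. They do not cover non-Gaussian errors, or the sparsity penalty and BIC of Zou et al. (2021).

Our main result identifies the worst signals.

**Theorem 1** *Suppose Conditions 1–3 hold. Let $\hat{\mathbf A}$ be either $\hat{\mathbf A}(k)$, with $k\ge r$ and $k/p\to\kappa<\gamma$, or $\hat{\mathbf A}_\tau$, with $\tau>0$ fixed. Then*
$$\sup_{\operatorname{rank}\mathbf A\le r}R(\hat{\mathbf A};\mathbf A)=\sup_{\theta>0}R(\hat{\mathbf A};\mathbf A_\theta)+o(p^2).$$

For $k<r$ the maximum risk is infinite. To evaluate it in the other cases, set
$$a=1-\rho,\qquad b=\gamma-\rho,\qquad d=\rho(1+\gamma-\rho)=\gamma-ab,$$
so that $d$ is the limit of the parameter count divided by $p^2$. Let $G(w)=\rho/(\theta-w)$ and
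$$y=w(1-G),\qquad Z=\frac{(y+a)(y+b)}{w}.\tag{4.1}$$
When $\operatorname{Im}z>0$, the quartic equation $Z(w)=z$ has exactly one root with $\operatorname{Im}w>0$ and $\operatorname{Im}y>0$, by Lemma 1 below. Evaluate $w$, $y$, $G$ and all arguments at this root, in the limit $z\to\tau>0$. With $\phi=\arg w$, $\alpha=-\arg(\theta-w)$ and $c=2\theta+\rho+a+b$, define
$$\mathcal K(\theta,\tau)=\rho-\frac1\pi\big\{\rho\alpha-a\arg(y+a)-b\arg(y+b)+\operatorname{Im}(2y-w)\big\},$$
$$\begin{aligned}\mathcal R(\theta,\tau)={}&\frac\phi\pi\,\gamma+\frac\alpha\pi\,\rho\theta+\Big(1-\frac{\phi+\alpha}\pi\Big)\Big(d+\frac{3\rho ab}\theta\Big)\\&+\frac1\pi\operatorname{Im}\Big\{\frac{3\rho ab}w-\frac{w^2}2+\theta(c+2\rho)G-\theta\Big(\theta+\frac{3c}2\Big)G^2+2\theta^2G^3\Big\}.\end{aligned}\tag{4.2}$$
These are the limits of $\hat k/p$ and of $p^{-2}R(\hat{\mathbf A}_\tau;\mathbf A_\theta)$ under $\mathbf A_\theta$.

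**Theorem 2** *In the setting of Theorem 1,*
$$p^{-2}\sup_{\operatorname{rank}\mathbf A\le r}R(\hat{\mathbf A}(k);\mathbf A)\to\sup\{\mathcal R(\theta,\tau):\theta,\tau>0,\ \mathcal K(\theta,\tau)=\kappa\},$$
$$p^{-2}\sup_{\operatorname{rank}\mathbf A\le r}R(\hat{\mathbf A}_\tau;\mathbf A)\to\sup_{\theta>0}\mathcal R(\theta,\tau).$$

Each limit is a one-dimensional maximisation. Minimising the second over $\tau$ gives the asymptotically minimax fixed penalty at proportional rank.

We now return to the parameter count. Write $\mathcal M$ for the first limit when $k=r$, and let
$$\theta_c=\inf_{s>0}\big(1+\sqrt{\rho/s}\big)\Big\{s+\sqrt{\rho s}+\sqrt{(s+a)(s+b)}\Big\}.$$

**Theorem 3** *Under Conditions 1–3, the following hold.*

*(i) We have $d+3\rho ab/\theta_c\le\mathcal M\le d+3\rho\sqrt{ab}$. In particular, $1<\mathcal M/d<5/2$, and $\mathcal M/d\to5/2$ when $\gamma=1$ and $\rho\to0$.*

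*(ii) If $\rho\le(1+\gamma)/6$, then $\mathcal M\le\gamma$. This covers every $\rho$ when $\gamma\le1/5$. If $\gamma>1/5$, then $\mathcal M>\gamma$ for all $\rho$ sufficiently close to $\gamma$.*

By part (i), the risk at the correct rank is uniformly at most
$$r(p+q-r)+3r\sqrt{(p-r)(q-r)}+o(p^2).$$
Since the normalised risk of OLS tends to $\gamma$, part (ii) shows that imposing a true rank constraint can increase the risk.

# 5 A numerical illustration

Table 1 gives approximate values for square coefficient matrices, obtained by evaluating (4.2) along $\mathcal K=\rho$. They are not used in the proofs.

Table 1: **Maximum risk at the correct rank for $\gamma=1$, where OLS has risk 1**

| $\rho$ | 0.2 | 0.5 | 0.69 | 0.8 |
|---|---|---|---|---|
| Parameter count $d$ | 0.360 | 0.750 | 0.904 | 0.960 |
| Maximum risk $\mathcal M$ | 0.571 | 0.929 | 1.000 | 1.008 |
| Least favourable $\theta$ | 1.0 | 1.3 | 1.4 | 1.5 |

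At $r=p/2$, the constraint removes a quarter of the parameters but guarantees only a 7% reduction in risk. The guarantee disappears near $r=0.69p$, although the excess over OLS at $r=0.8p$ is still small.

# Appendix: proofs

Let $\mathbb C^+$ be the open upper half plane, and let $\mathcal P$ be the weakly compact set of measures of mass $\rho$ on $[0,\infty]$. Write $\nu_p=p^{-1}\sum_{i\le r}\delta_{\theta_i}$, where $\sqrt{p\theta_i}$ are the $r$ largest singular values of $\mathbf M$.

For $\nu\in\mathcal P$, put $G(w)=\int(s-w)^{-1}\nu(ds)$, to which mass at infinity contributes nothing. Define $y$ and $Z$ by (4.1). For $w\in\mathbb C^+$, let
$$T=\int\frac{s\,\nu(ds)}{|s-w|^2},\qquad S=\int\frac{|w|^2\nu(ds)}{|s-w|^2},\qquad L=\sqrt{(S+a)(S+b)}.$$
Direct calculation gives
$$G=T-\frac Sw,\qquad y=(1-T)w+S,\qquad\operatorname{Im}Z=\Big\{(1-T)^2-\frac{L^2}{|w|^2}\Big\}\operatorname{Im}w.\tag{A.1}$$
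Thus $\Omega=\{w\in\mathbb C^+:T+L/|w|<1\}$ is the subset of $\mathbb C^+$ on which both $y$ and $Z$ lie in $\mathbb C^+$.

We need four lemmas. The first adapts known facts to unbounded signals. The map $Z$ appears in Loubaton and Vallet (2011) and Capitaine (2014), and $\Omega$ is a rectangular analogue of the domain in Biane (1997).

**Lemma 1** *(i) The function $Z$ maps $\Omega$ conformally onto $\mathbb C^+$. Its inverse $w(z)$ is continuous in $(\nu,z)$. Both $w(z)$ and $y(w(z))$ are bounded for bounded $z$, uniformly in $\nu$.*

*(ii) If $\nu_p\to\nu$, then $p^{-1}\sum_i\delta_{\lambda_i}$ converges vaguely in probability to an atomless measure $\mu$ on $[0,\infty)$. The transform $g(z)=\int(x-z)^{-1}\mu(dx)$ extends continuously to $\mathbb R\setminus\{0\}$, and*
$$y(w(z))+a=z\{1+g(z)\}.\tag{A.2}$$
*In particular, $w$, $y+a$ and $y+b$ are negative when $z<0$.*

*Proof.* We use the results of Dozier and Silverstein (2007a,b), rescaled as follows. Let $\mathbf M'$ be a nonrandom $p'\times q'$ matrix, with $p'\ge q'$ and $(p'-q')/p\to a-b$. Give each eigenvalue of $\mathbf M'^\top\mathbf M'/p$ mass $1/p$, and suppose this measure converges weakly to a finite nonzero measure $\Pi$ on $[0,\infty)$. After standard normal noise is added to $\mathbf M'$, the corresponding measure converges in probability to an atomless $\mu$. Its transform extends continuously to $\mathbb R\setminus\{0\}$. For $z\in\mathbb C^+$, the transform is the unique solution, with $\operatorname{Im}g>0$ and $\operatorname{Im}(zg)\ge0$, of
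$$g=\int\frac{\Pi(ds)}{s/(1+g)-(1+g)z+a-b}.\tag{A.3}$$

Take $\mathbf M$ diagonal. Choose $K_p\to\infty$ so slowly that $\nu_p|_{[0,K_p]}$ converges weakly to $\nu|_{[0,\infty)}$. Let $\mathbf B_{11}$ be the square block of $\mathbf B$ indexed by the $\theta_i>K_p$. In operator norm, $\mathbf B_{11}^{-1}=o_P(p^{-1/2})$ and the off-diagonal blocks are $O_P(p^{1/2})$. Block elimination gives
$$\mathbf B=\{\mathbf I+o_P(1)\}\operatorname{diag}\{\mathbf B_{11},\,\mathbf B_{22}+o_P(p^{1/2})\}\{\mathbf I+o_P(1)\}.$$
The vague limit for $\mathbf B$ is therefore that for $\mathbf B_{22}$, and (A.3) applies with $\Pi=\nu|_{[0,\infty)}+b\delta_0$. Every $\nu\in\mathcal P$ arises from some sequence $\nu_p$.

Set $w=(1+g)\{z(1+g)-a+b\}$. Equation (A.3) becomes $g/(1+g)=G(w)-b/w$. This implies $w\in\mathbb C^+$, (A.2) and $Z(w)=z$, so $w\in\Omega$. Conversely, given $w\in\Omega$, define $g$ by the same relation and put $z=Z(w)$. Then $g$ solves (A.3), $\operatorname{Im}g>0$, and $\operatorname{Im}(zg)=\operatorname{Im}(y-Z)\ge0$ by (A.1). Uniqueness shows that $Z$ is a bijection. Continuity in $\nu$ follows from Hurwitz's theorem.

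Finally, on $\Omega$ the Cauchy–Schwarz inequality gives $|w-y|\le\sqrt{\rho S}\le\sqrt{\rho|w|}$. Hence $Z/w\to1$ uniformly as $|w|\to\infty$, which proves the boundedness. □

For $z\in\mathbb C^+$, write $\omega=w(z)$ and $\beta_s=-\arg(s-\omega)$, with $\beta_\infty=0$. All complex integrals below run along the segment from $w=-1$ to $w=\omega$. Define
$$\mathcal F(\nu,z)=\gamma+\frac1\pi\operatorname{Im}\int(2w-3y)\,dZ,$$
$$N(\nu,z)=b+\frac1\pi\Big\{\int\beta_s\,\nu(ds)-a\arg(y+a)-b\arg(y+b)+\operatorname{Im}(2y-w)\Big\}_{w=\omega}.\tag{A.4}$$

**Lemma 2** *Both functions extend continuously to $\mathcal P\times\{\mathbb C^+\cup(0,\infty)\}$, and $N(\nu,\tau)=\mu([0,\tau])$. If $\nu_p\to\nu$, then $p^{-2}R(\hat{\mathbf A}_\tau;\mathbf A)\to\mathcal F(\nu,\tau)$.*

*For $k$ as in Theorem 1, the equation $N(\nu,\tau)=\gamma-\kappa$ has a solution in $(0,4]$, and $p^{-2}R(\hat{\mathbf A}(k);\mathbf A)\to\mathcal F(\nu,\tau)$ for every solution. This limit is continuous in $\nu$.*

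*Proof.* Since $dZ/Z=dy/(y+a)+dy/(y+b)-dw/w$, differentiation in $z$ gives
$$\pi\,dN=\operatorname{Im}(y\,dz/z),\qquad\pi\,d\mathcal F=\operatorname{Im}\{(2w-3y)\,dz\}.$$
The uniform bounds in Lemma 1 give the continuous extensions. On the negative axis, $N=-a$ and $\mathcal F=\gamma$. Integrating $y/z=1+g-a/z$ gives $N(\nu,\tau)=\mu([0,\tau])$.

At $z=x>0$ we have $\operatorname{Im}y=\pi x\mu'(x)$ and $x\operatorname{Im}w=(2\operatorname{Re}y+a+b)\operatorname{Im}y$. Therefore
$$\mathcal F(\nu,\tau)-\gamma=\frac1\pi\int_0^\tau\operatorname{Im}(2w-3y)\,dx=\int_0^\tau\{x-2(a-b)+4x\operatorname{Re}g(x)\}\,\mu(dx).\tag{A.5}$$

Put $\zeta_i=\sqrt{\lambda_i/p}\;\mathbf u_i^\top\mathbf W\mathbf v_i$. Discarding the terms $i\in I$ of (3.1) gives the loss
$$\|\mathbf W\|^2+p\sum_{i\in I}(\lambda_i-2\zeta_i).$$
Let $\chi$ be smooth with compact support in $(0,\infty)$. Stein's identity and the divergence formula for spectral functions (Candès et al., 2013) give
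$$p\,\mathbb E\sum_i\chi(\lambda_i)\zeta_i=\mathbb E\Big[\sum_i\{(p-q+1)\chi(\lambda_i)+2\lambda_i\chi'(\lambda_i)\}+\sum_{i\ne j}\frac{\lambda_i\chi(\lambda_i)-\lambda_j\chi(\lambda_j)}{\lambda_i-\lambda_j}\Big].$$
The last kernel is continuous and vanishes at infinity. Its integral against $\mu\otimes\mu$ is $-2\int x\chi\operatorname{Re}g\,d\mu$, as is seen by replacing $1/(x-x')$ with $\operatorname{Re}(x-x'+i\varepsilon)^{-1}$ and letting $\varepsilon\to0$. Hence
$$p^{-1}\mathbb E\sum_i\chi(\lambda_i)\zeta_i\to\int\chi(x)\{a-b-2x\operatorname{Re}g(x)\}\,\mu(dx).$$
Now $|\zeta_i|\le\sqrt{\lambda_i/p}\,\|\mathbf W\|_{\rm op}$, and $\|\mathbf W\|_{\rm op}/\sqrt p$ tends to $1+\sqrt\gamma\le2$ with bounded moments. As $\mu$ is atomless, $\chi$ may be replaced by the indicator of $[0,\tau]$. With (A.5), this proves the claim for $\hat{\mathbf A}_\tau$.

By Weyl's inequality, $\lambda_{r+1}\le\|\mathbf W\|_{\rm op}^2/p$. Thus $\mu([0,4])\ge b\ge\gamma-\kappa$, and a solution $\tau$ exists. The sets $\{i>k\}$ and $\{i:\lambda_i\le\tau\}$ differ by $o_P(p)$ indices, all with $\lambda_i\le\max(\tau,\lambda_{r+1})$. The two risks therefore differ by $o(p^2)$.

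If $\nu_j\to\nu$, the corresponding solutions in $(0,4]$ stay away from zero, because $N(\nu_j,\varepsilon)\to\mu([0,\varepsilon])$ for each $\varepsilon>0$. Joint continuity then gives the last assertion. □

We next vary $\nu$ with $z$ fixed. The endpoint $\omega$ moves smoothly because $Z'(\omega)\neq0$. Let a dot denote the derivative, taken at fixed $w$ for functions of $w$. Then
$$\dot y=-w\dot G,\qquad\dot Z=-(2y+a+b)\dot G,\qquad wZ'=(2y+a+b)y'-Z.$$
Integrate by parts. The terms at the upper endpoint cancel because $Z(\omega)$ is fixed, and those at the lower endpoint are real. This gives
$$\Big(\operatorname{Im}\!\int w\,dZ\Big)^{\displaystyle\cdot}=\operatorname{Im}\!\int(2y+a+b)\dot G\,dw,\qquad\Big(\operatorname{Im}\!\int y\,dZ\Big)^{\displaystyle\cdot}=\operatorname{Im}\!\int Z\dot G\,dw.\tag{A.6}$$
In (A.4), the changes in $w$ and $y$ contribute $\operatorname{Im}(y\,dz/z)=0$, so
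$$\pi\dot N=\operatorname{Im}\int\dot G\,dw.\tag{A.7}$$
Consequently, in the direction of a signed measure $\dot\nu$ we have $\pi\dot N=\int\beta_s\,\dot\nu(ds)$ and $\pi\dot{\mathcal F}=\int V_J(\beta_s)\,\dot\nu(ds)$, where
$$V_F(\beta_s)=\operatorname{Im}\int\frac{F(w)}{s-w}\,dw$$
and
$$J=4y+2(a+b)-3Z=w-(a+b)+2wG+3(a+b)G-\frac{3ab}w-3wG^2.\tag{A.8}$$

Write $\omega=u+iv=|\omega|e^{i\phi}$. Then $s=u+v\cot\beta_s$, and $V_F$ is smooth on the whole range $[0,\pi-\phi]$ of the angle. The next lemma is the main step.

**Lemma 3** *Suppose $\nu$ is not a point mass. Let $\alpha_1<\alpha_2$ be the extreme values of $\beta_s$ on its support. Then $V_J'(\alpha_1)>V_J'(\alpha_2)$.*

*Proof.* Define the linear functional $\mathcal L[F]=\{V_F'(\alpha_1)-V_F'(\alpha_2)\}/v$. We must show that $\mathcal L[J]>0$.

*Step 1: a kernel.* For $|x|<\pi$ and $0\le\beta\le\pi-\phi$, put
$$H(x)=-(x\cot x)''=2\int_0^\infty\frac{dt}{(\cosh t+\cos x)^2},\qquad\Lambda(\beta)=\int_{\alpha_1}^{\alpha_2}H(\beta-\alpha)\,d\alpha.$$
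The integral formula follows by differentiating $\int_0^\infty(\cosh t+\cos x)^{-1}dt=x/\sin x$. It shows that $H$ is positive, even and increasing in $|x|$, and that $H'(x)\le2\tan(x/2)H(x)$ for $x\ge0$. Since $\alpha_1\ge0$, it follows that
$$\Lambda(\beta)\le\Lambda(0)\ \text{ on }[\alpha_1,\alpha_2],\qquad\Lambda(\beta)\cos^4(\beta/2)\ \text{ is nonincreasing}.\tag{A.9}$$

Partial fractions give $V_1(\alpha)=\alpha$, $V_w(\alpha)=u\alpha+v\alpha\cot\alpha-v$, and
$$V_{1/(s-w)}(\alpha)=\frac{\sin\beta_s}v\,(\alpha-\beta_s)\{\cos\beta_s+\sin\beta_s\cot(\alpha-\beta_s)\}.$$
With $D_s=|s-\omega|^2=v^2/\sin^2\beta_s$ and $\Lambda_s=\Lambda(\beta_s)$, we obtain
$$\mathcal L[1]=0,\qquad\mathcal L[w]=\Lambda(0),\qquad\mathcal L[1/(s-w)]=\Lambda_s/D_s.$$
In particular, $\mathcal L[G]\ge0$, $\mathcal L[-1/w]>0$ and $\mathcal L[wG]=\int s\Lambda_sD_s^{-1}\nu(ds)\ge0$. By (A.8), it suffices to prove
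$$3\mathcal L[wG^2]\le\Lambda(0)+2\mathcal L[wG].\tag{A.10}$$

*Step 2: the quadratic term.* Partial fractions also give
$$\mathcal L[wG^2]=\iint Q(s,t)\frac{\nu(ds)\nu(dt)}{D_sD_t},\qquad Q(s,t)=\frac{tD_s\Lambda_t-sD_t\Lambda_s}{s-t},$$
where the integral is over finite $s,t$ and $Q$ is extended continuously to the diagonal. Fix finite $s>t$ in the support, and set $\xi=\beta_t-\beta_s>0$ and $\Delta=\Lambda_t-\Lambda_s$. We claim that
$$Q(s,t)\le st\Lambda_t.\tag{A.11}$$
Since $tD_s-sD_t=(s-t)(st-|\omega|^2)$,
$$Q=(st-|\omega|^2)\Lambda_t+\frac{sD_t\Delta}{s-t}=(st-|\omega|^2)\Lambda_s+\frac{tD_s\Delta}{s-t}.$$
The first form proves (A.11) when $\Delta\le0$. Suppose $\Delta>0$, and substitute
$$t=|\omega|\frac{\sin(\beta_t+\phi)}{\sin\beta_t},\qquad\frac{D_s}{s-t}=v(\cot\beta_s+\cot\xi)=s+|\omega|\frac{\sin(\phi-\xi)}{\sin\xi}$$
into the second form. This yields
$$Q=st\Lambda_t+|\omega|^2\Big\{\Delta\,\frac{\sin(\beta_t+\phi)\sin(\phi-\xi)}{\sin\beta_t\sin\xi}-\Lambda_s\Big\}.$$
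The expression in braces is negative if $\phi\le\xi$. Otherwise $\beta_t+\xi<\pi$. Put $C=\cos\{(\beta_t+\xi)/2\}>0$. Then
$$\sin(\beta_t+\phi)\sin(\phi-\xi)\le C^2,\qquad\sin\beta_t\sin\xi=\cos^2(\beta_s/2)-C^2.$$
Log-concavity of the cosine gives $\cos^2(\beta_t/2)\ge C\cos(\beta_s/2)$. Hence, by (A.9),
$$1+\frac\Delta{\Lambda_s}\le\frac{\cos^4(\beta_s/2)}{\cos^4(\beta_t/2)}\le\frac{\cos^2(\beta_s/2)}{C^2}.$$
The expression in braces is thus nonpositive, and (A.11) holds.

*Step 3: integration.* We also have $t\Delta\le|\omega|\Lambda_t$. If $\beta_t\ge\pi/2$, this holds because $t\le|\omega|$. If $\beta_t<\pi/2$, then $t\le|\omega|/\sin\beta_t$, while (A.9) gives
$$\Delta/\Lambda_t\le1-\cos^4(\beta_t/2)\le2\sin^2(\beta_t/2)\le\sin\beta_t.$$
Combining this bound with (A.11) and $\Lambda_t\le\Lambda(0)$,
$$3Q\le st(\Lambda_s+2\Lambda_t)+st\Delta\le st(\Lambda_s+\Lambda_t)+\Lambda(0)\{st+|\omega|(s+t)\}.$$
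The two ends are symmetric in $s$ and $t$, so we may integrate over all pairs. With $T$ and $S$ evaluated at $\omega$,
$$3\mathcal L[wG^2]\le2T\mathcal L[wG]+\Lambda(0)(T+S/|\omega|)^2.$$
Since $S\le L$ and $\omega\in\Omega$, we have $T+S/|\omega|<1$. This proves (A.10). □

The rearrangement inequality now follows.

**Lemma 4** *For every $\nu\in\mathcal P$ and $\tau>0$, there is $\theta\in[0,\infty]$ such that*
$$N(\rho\delta_\theta,\tau)=N(\nu,\tau),\qquad\mathcal F(\rho\delta_\theta,\tau)\ge\mathcal F(\nu,\tau).$$

*Proof.* Fix $z=\tau+i\varepsilon$. By compactness, $\mathcal F(\cdot,z)$ has a maximiser $\nu^*$ on the level set of $N(\cdot,z)$ through $\nu$. Suppose $\nu^*$ is not a point mass, and use the angles belonging to $\nu^*$.

Restrict $\nu^*$ to the angles within $\eta$ of $\alpha_1$, and normalise the restriction to mass one. Let $\nu_1$ be its translate by $+\eta$ in angle, minus the normalised restriction itself. Define $\nu_2$ likewise at $\alpha_2$, translating by $-\eta$. For small $\eta>0$, Lemma 3 gives
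$$\int\beta\,d\nu_1=\eta=-\int\beta\,d\nu_2,\qquad\int V_J(\beta)\,d(\nu_1+\nu_2)>0.$$
The measure $\nu^*+t_1\nu_1+t_2\nu_2$ lies in $\mathcal P$ for small $t_1,t_2\ge0$, and the formulae for $N$ and $\mathcal F$ are smooth in $(t_1,t_2)$ near the origin. By the implicit function theorem, $N$ is constant along a curve $t_2=t_1+o(t_1)$. Along this curve $\mathcal F$ has positive derivative at $t_1=0$, a contradiction.

Thus $\nu^*=\rho\delta_{\theta(\varepsilon)}$. Let $\varepsilon\to0$ along a sequence on which $\theta(\varepsilon)$ converges in $[0,\infty]$, and use the continuity in Lemma 2. □

**Proof of Theorem 1**

Take matrices that attain the maximum risk up to $o(p^2)$. Every subsequence has a further subsequence on which $\nu_p\to\nu$ for some $\nu\in\mathcal P$. By Lemma 2, the normalised risk tends to $\mathcal F(\nu,\tau)$, where $\tau$ is either the given threshold or a solution of $N(\nu,\tau)=\gamma-\kappa$.

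Lemma 4 supplies a point mass with the same value of $N$ at $\tau$ and at least the same value of $\mathcal F$. For either estimator, its limiting risk is therefore at least that of $\nu$. By the continuity in Lemma 2, the endpoints $\theta=0$ and $\theta=\infty$ do not affect the supremum over $\theta$. Hence
$$\limsup p^{-2}\sup_{\operatorname{rank}\mathbf A\le r}R(\hat{\mathbf A};\mathbf A)\le\sup_{\theta>0}\,\lim p^{-2}R(\hat{\mathbf A};\mathbf A_\theta)\le\liminf p^{-2}\sup_{\theta>0}R(\hat{\mathbf A};\mathbf A_\theta).$$
Each $\mathbf A_\theta$ has rank $r$, so the limits exist and are equal. □

**Proof of Theorem 2**

For $\nu=\rho\delta_\theta$, (A.4) gives $\gamma-N=\mathcal K$. Moreover,
$$Z=w+\frac{ab}w-cG+\theta G^2+2\rho+a+b,\qquad2w-3y=3\theta G-w-3\rho.$$
The constant $-3\rho$ contributes nothing to $\mathcal F(\nu,\tau)$, because $Z$ is real at both endpoints. A primitive of $(3\theta G-w)Z'$ is the expression in braces in (4.2), plus
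$$\Big(ab-\frac{3\rho ab}\theta\Big)\log w-\Big(\rho\theta-d-\frac{3\rho ab}\theta\Big)\log(\theta-w).$$
The limiting endpoint is neither $0$ nor $\theta$, since $T+L/|w|<1$ on $\Omega$. Taking imaginary parts gives $\mathcal F=\mathcal R$. The result follows from the preceding proof. □

**Proof of Theorem 3**

Throughout, $\nu=\rho\delta_\theta$ and $\tau$ solves $N(\nu,\tau)=b$. Define
$$h(\theta)=\frac1\pi\operatorname{Im}\int w\,dZ,\qquad f(\theta)=\frac1\pi\operatorname{Im}\int y\,dZ=\int_0^\tau x\,\mu(dx).$$
As in Lemma 2, these are continuous and do not depend on the choice of $\tau$. We have $0\le f\le4b$ and $\mathcal R=\gamma+2h-3f$.

*Part (i), lower bound.* If the density of $\mu$ vanishes at $\tau$, then $\omega$ is real. By (A.4), the cases $\omega<0$, $0<\omega<\theta$ and $\omega>\theta$ give $N=0$, $b$ and $\gamma$, respectively. Thus $0<\omega<\theta$, and the residues at $w=0$ give
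$$h=ab,\qquad f=ab(1-\rho/\theta),\qquad\mathcal R=d+3\rho ab/\theta.\tag{A.12}$$
This case occurs whenever $\theta>\theta_c$. Indeed, at $w_0=\theta/(1+\sqrt{\rho/s})$ we have $S=s$ and $Tw_0=s+\sqrt{\rho s}$. For a suitable $s$, therefore, $T+L/w_0<1$. By Lemma 1, $Z(w_0)$ lies in a gap of $\mu$ on which $N=b$. Letting $\theta\downarrow\theta_c$ proves the lower bound.

*Part (i), upper bound.* Let $U\subset(0,\theta_c]$ be the set of $\theta$ for which the density at $\tau$ is positive. For such $\theta$, $\omega\in\mathbb C^+$ and $T<1$. Near $\omega$, the set $\Omega$ then coincides with $\{\operatorname{Im}Z>0\}$, so injectivity on $\Omega$ forces $Z'(\omega)\ne0$. Consequently $U$ is open, $\tau$ is smooth on $U$, and (A.6) and (A.7) apply.

Here $\partial_\theta G\,dw=-dG$. Keeping $N$ fixed gives $\tau'\operatorname{Im}y(\omega)=\tau\operatorname{Im}G(\omega)$. Use $\theta G=w+\rho-y$ and $y=\theta+\rho-\theta G-\rho/G$ to obtain
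$$\pi f'=-\operatorname{Im}\int(Z-\tau)\,dG=\operatorname{Im}\int G\,dZ=\frac{\pi(h-f)}\theta,$$
$$\pi h'=-2\operatorname{Im}\int\{y-\operatorname{Re}y(\omega)\}\,dG=2\rho\,\psi(\alpha),$$
where $\psi(\alpha)=\alpha-\sin\alpha\cos\alpha\in(0,\pi)$.

Thus $h$ increases strictly on $U$ and equals $ab$ off $U$. No component of $U$ can have a positive left endpoint, so $U=(0,\theta_0)$ for some $\theta_0$. Put $\Psi=\psi(\alpha)/\pi$ on $U$ and $\Psi=0$ elsewhere. Then $h'=2\rho\Psi$ and $(\theta f)'=h$ for $\theta\ne\theta_0$. Integration gives
$$h=ab-2\rho\int_\theta^\infty\Psi(s)\,ds,\qquad f=h-\frac{2\rho}\theta\int_0^\theta s\Psi(s)\,ds.$$
Comparison with (A.12) shows that $\int_0^\infty s\Psi(s)\,ds=ab/2$. Also,
$$\mathcal R-d=2\rho\int_0^\infty\Big\{\frac3\theta\,1_{s<\theta}+\frac1s\,1_{s\ge\theta}\Big\}\,s\Psi(s)\,ds.$$
The factor in braces is nonincreasing in $s$, and $0\le\Psi\le1$. The integral is therefore no larger than its value when $\Psi$ is the indicator of $[0,\sqrt{ab}]$. This bounds $\mathcal R-d$ by $3\rho ab/\theta$ if $\theta\ge\sqrt{ab}$, and by $\rho(\theta+2\sqrt{ab})$ otherwise. Both are at most $3\rho\sqrt{ab}$.

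Since $2\rho\sqrt{ab}\le\rho(a+b)<d$, we get $\mathcal M<5d/2$. When $\gamma=1$ and $\rho\to0$, the choice $s=\sqrt\rho$ gives $\limsup\theta_c\le1$. The lower bound then shows that $\mathcal M/d\to5/2$.

*Part (ii).* By (A.1) and (A.5),
$$\mathcal R-\gamma=\frac1\pi\int_0^\tau(3T-1)\operatorname{Im}w\,dx.$$
Suppose $\mathcal R>\gamma$. Then $T>1/3$ at some point $x$ with $w=|w|e^{i\phi}\in\mathbb C^+$ and $N(\nu,x)\le b$. We show that $4\rho>a+b$, which is equivalent to $\rho>(1+\gamma)/6$.

At this point $(1-T)|w|=L$, so $y=Le^{i\phi}+S$ and $P:=T|w|>L/2$. Comparing $G=\rho/(\theta-w)$ with (A.1) gives
$$P^2-2PS\cos\phi+S^2=\rho S,\qquad\rho e^{i\alpha}\sin\alpha=(P-Se^{-i\phi})\sin\phi.$$
If $\phi\ge\pi/2$, then $\rho S>L^2/4\ge(a+b)S/4$, as required.

Let $\phi<\pi/2$. Substitution into (A.4) gives
$$\begin{aligned}\pi(b-N)&=a\arg(y+a)+b\arg(y+b)-L\sin\phi+S\sin\phi\cos\phi-\rho\psi(\alpha)\\&=\int_0^\phi2\sin^2t\,\Big\{\frac{L^2}{2L\cos t+2S+a+b}-S\Big\}dt-\rho\psi(\alpha).\end{aligned}$$
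The second equality follows by differentiating the first four terms in $\phi$ with $S$ fixed.

Put $C_t=(\rho S-S^2\sin^2t)^{1/2}$ and $P_t=S\cos t+C_t$. Then $P_t^2-2P_tS\cos t+S^2=\rho S$, and $P_t\ge P_\phi\ge P$ for $t\le\phi$. Since $\rho\sin^2\alpha=S\sin^2\phi$ and $\psi$ is increasing,
$$\rho\psi(\alpha)\ge\rho\,\psi\big(\arcsin(\sqrt{S/\rho}\,\sin\phi)\big)=\int_0^\phi2\sin^2t\,\frac{S^2\cos t}{C_t}\,dt.$$
As $N\le b$, there is $t\in(0,\phi)$ with
$$\frac{L^2}{2L\cos t+2S+a+b}\ge\frac{SP_t}{C_t}.$$
Substituting $C_t=P_t-S\cos t$ and using $P_t>L/2$, we obtain
$$P_t(ab-S^2)\ge SL(L+2P_t)\cos t\ge2L^2S\cos t.$$
Hence $\rho S\ge P_t^2(1-ab/L^2)>(L^2-ab)/4\ge(a+b)S/4$. This proves the first assertion. If $\gamma\le1/5$, then $\rho<\gamma\le(1+\gamma)/6$.

Finally, let $\gamma>1/5$ and $\rho\uparrow\gamma$. Take this limit at fixed $s$ in the definition of $\theta_c$, and then let $s\to0$. This gives
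$$\limsup\theta_c\le\gamma+\sqrt{\gamma(1-\gamma)}<3\gamma.$$
Thus $\theta_c<3\rho$ for $\rho$ near $\gamma$, and part (i) gives $\mathcal M>d+ab=\gamma$. □
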